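# A Short Proof of the Scaling Trichotomy for Deep ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marion, Fermanian, Biau, and Vert (2025) describe three regimes for a residual network with i.i.d. weights whose $L$ layers are scaled by $L^{-\beta}$: identity for $\beta>1/2$, explosion for $\beta<1/2$, and a non-degenerate output for $\beta=1/2$. We give a short proof of this result and of its finite-depth form, with the published constants. We follow one quadratic function through the network, and the only substantial computation is the mean and variance of its change across one layer. No logarithmic expansion or matrix concentration inequality is needed. One point of the published statement needs a correction: explosion can fail for heavy-tailed residual branches when $\beta\le 1/8$. We give a counterexample, and we prove explosion for all $\beta\in(1/8,1/2)$, and for all $\beta\in(0,1/2)$ in the architectures listed in that paper.

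## 1. Introduction

This section recalls the result, explains what the new proof changes, and credits the ideas it uses.

### 1.1 Depth Scaling in Residual Networks

Each layer of a residual network (ResNet; He et al., 2016) adds a correction to the hidden state. When the depth $L$ is large, these corrections are often multiplied by a small factor $\alpha_L$. The central theorem of Marion et al. (2025), made up of the two propositions and the corollary of their Section 2.2, says that at initialization the displacement $\|h_L-h_0\|/\|h_0\|$ is governed by $L\alpha_L^2$. It applies at finite width, to sub-Gaussian weights, and to a general residual branch.

Their proof expands $\ln\|h_k\|^2$ and controls the terms through seven moment estimates. These rely on two concentration lemmas for random matrices, derived in turn from the extension of McDiarmid's inequality by Kontorovich (2014).

### 1.2 Our Contributions

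*One test function.* Normalizing $\|h_0\|=1$, we work with
$$F_Q(h)=1+\|h-h_0\|^2+(Q-1)\|h\|^2,\qquad Q\ge1 .$$
The expectation of a power of $F_Q$ after one layer is bounded by the same power of $F_{qQ}$ before it, for an explicit constant $q$. Such an inequality can be iterated directly. The first power gives the identity regime and the second gives the upper bound. Negative powers, once rare large drops are discarded, give the lower bound and explosion.

*The displacement itself.* The published argument for the two-sided bound ends with estimates on $\|h_L\|^2$, whereas the statement concerns $\|h_L-h_0\|^2$. Since $F_1(h_L)=1+\|h_L-h_0\|^2$, we need no passage from one to the other. We also avoid a cancellation used there that requires weights with zero third moment.

*A correction.* The published explosion claim and the side condition of the published lower bound are false in their stated generality. We prove both in corrected form, and show that the threshold $\beta>1/8$ in the corrected explosion claim is optimal. Every other part of the theorem is proved as published or in a stronger form. The results of Marion et al. on gradients and continuous-time limits are separate and are not revisited.

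### 1.3 Related Work

The closest work is Marion et al. (2025), and we know of no other proof at that level of generality. We keep three of their ingredients: the recursion for the mean squared norm, Chebyshev's inequality for a martingale part, and a union bound over layers with a large drop. The mean recursion appears earlier in Hanin and Rolnick (2018) and Arpit et al. (2019). Zhang et al. (2022) establish the threshold $1/\sqrt L$ for a specific architecture with Gaussian weights. Hayou (2023) studies the finite-width diffusion limit at this scaling. Benning et al. (2026) treat correlated weights and leave explosion open in that setting.

Proving escape to infinity with a decreasing test function is classical (Lamperti, 1960). Negative powers are used by Peres et al. (2012, Lemma 2.2) and Denisov et al. (2012, Lemma 1). The latter also show, in their Section 2, that rare jumps to the origin can destroy transience, and our counterexample has the same mechanism. Iterating a one-step moment inequality is the method of Huang et al. (2020) for matrix products. What we add is the family $F_Q$, which makes these standard devices apply to the displacement with the required constants.

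## 2. The Three Regimes at Initialization

We fix the setting, state the results, and then give the two lemmas on which they rest. Proofs are in Appendix A.

### 2.1 Model and Assumptions

*Model.* The hidden states $h_k\in\mathbb R^d$ satisfy
$$h_{k+1}=h_k+\alpha\,V_{k+1}\,g(h_k,w_{k+1}),\qquad 0\le k\le L-1, \tag{1}$$
where $\alpha=\alpha_L>0$ and $g$ is measurable. The $V_k$ are copies of a random $d\times d$ matrix $V$, and the $w_k$ are copies of a random parameter $w$. These variables and $h_0\neq0$ are mutually independent. For $h\ne0$, put $G(h)=\|g(h,w)\|/\|h\|$.

*Assumptions.* The hypotheses of Marion et al. are in force throughout, with $s\ge1$ and $C>0$ fixed.

- $(A_1)$ The entries of $\sqrt d\,V$ are i.i.d. and centered, have variance one, and are $s^2$ sub-Gaussian: $\mathbb E e^{\lambda\sqrt d V_{ij}}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.
- $(A_2)$ For all $h\neq0$, $\ \frac12\le\mathbb E\,G(h)^2\le1$ and $\mathbb E\,G(h)^8\le C$. Also, $g(0,w)=0$ almost surely.

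Their three examples are $g=\sigma(h)$, $g=\sigma(Wh)$, and $g=\mathrm{ReLU}(Wh)$, called `res-1`, `res-2`, and `res-3`. There $|\sigma(x)|\le|x|$, and $W$ is a matrix of the type described in $(A_1)$.

*Notation.* We write
$$\tau=L\alpha^2,\qquad D=\frac{\|h_L-h_0\|^2}{\|h_0\|^2},\qquad 
\rho_p=\sup_{h\ne0,\ \|u\|=1}\mathbb P\Big(\alpha\langle u,Vg(h,w)\rangle<-\frac{\|h\|}{\sqrt{32}\,p}\Big).$$
Thus $\rho_1$ is the probability that a single layer moves the state, in a given direction, by a fixed fraction of its norm.

### 2.2 Probabilistic Bounds on the Displacement

The first proposition covers small $\tau$. The second bounds $D$ on both sides.

**Proposition 1.** *One has $\mathbb E D\le e^\tau-1$. In particular, if $\tau\le1$ and $\delta\in(0,1)$, then $D\le2\tau/\delta$ with probability at least $1-\delta$.*

**Proposition 2.** *Let $\delta\in(0,1)$.*

*(i) Assume that*
$$d\ge64\quad\text{and}\quad\alpha^2\le\frac{2}{(\sqrt Cs^4+4\sqrt C+16s^4)\,d}, \tag{2}$$
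*and that either $\tau\le d/18$ or $L\rho_1\le\delta/11$. Then, with probability at least $1-\delta$,*
$$D>\exp\Big(\frac{3\tau}8-\sqrt{\frac{11\tau}{d\delta}}\Big)-1 .$$

*(ii) Assume either (2) or $\alpha^2\le1/(\sqrt C(d+128s^4))$. Then, with probability at least $1-\delta$,*
$$D<\exp\Big(\tau+\sqrt{\frac{5\tau}{d\delta}}\Big)-1 .$$

The published version of (ii) has $+1$ in place of $-1$. The published version of (i) has the same conclusion as ours, under the side condition
$$2L\exp\Big(-\frac d{64\alpha^2s^2}\Big)\le\frac\delta{11}. \tag{3}$$
When $G\le1$, as in `res-1`, condition (3) implies ours, by (8) below. For general $g$ it is insufficient, as Section 3 shows. For `res-2` and `res-3` with $\tau>d/18$, we do not claim that (3) suffices, and $\rho_1$ should be estimated by (7).

**Corollary 3.** *Let $\alpha=L^{-\beta}$ with $\beta>0$.*

*(i) If $\beta>1/2$, then $D\to0$ in probability as $L\to\infty$.*

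*(ii) Let $\beta<1/2$ and $d\ge9$. Then $\max_k\|h_k-h_0\|/\|h_0\|\to\infty$ in probability. Moreover, $D\to\infty$ in probability as soon as $\sup_h\mathbb E\,G(h)^n<\infty$ for some $n>1/\beta$. This condition is automatic if $\beta>1/8$, and it holds for every $\beta>0$ in `res-1`, `res-2`, and `res-3`.*

*(iii) Let $\beta=1/2$, $d\ge64$, and $L\ge(\frac12\sqrt Cs^4+2\sqrt C+8s^4)d$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\exp\Big(\frac38-\sqrt{\frac{22}{d\delta}}\Big)-1<D<\exp\Big(1+\sqrt{\frac{10}{d\delta}}\Big)-1 .$$

Compared with the published statement, (iii) has no side condition on $\delta$, a smaller threshold for $L$, and a smaller upper bound.

### 2.3 A Quadratic Test Function

From now on, we condition on $h_0$ and rescale so that $\|h_0\|=1$. This replaces $g(h,w)$ by $g(ch,w)/c$ for a constant $c>0$, which preserves $(A_2)$ and $\rho_p$.

The function $F_Q$ has a simple meaning. If $\mathbb E\,G^2$ were a constant $\gamma$, then the expectation of $1+D$ given $h_{L-n}=h$ would be exactly $F_Q(h)$, with $Q=(1+\gamma\alpha^2)^n$. We use three identities, each immediate from the definition:
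$$F_Q(h_0)=Q,\qquad F_1(h_L)=1+D,\qquad F_{qQ}(h)=\big(1+(q-1)r\big)F_Q(h),\quad\text{where } r=\frac{Q\|h\|^2}{F_Q(h)} . \tag{4}$$
Since $\|h\|^2\le2+2\|h-h_0\|^2$, we always have $0\le r\le2$.

The first lemma describes one layer. Put $m=\min(C^{1/2},C^{1/3})$ and $\theta=\alpha^2(50ms^4+\sqrt C\,d/2)$. The number $\theta$ collects the error terms and tends to $0$ with $\alpha$.

**Lemma 4.** *Fix $Q\ge1$ and $h\ne0$. Let $\xi=\alpha Vg(h,w)$, $\gamma=\mathbb E\,G(h)^2$, and $Y=F_Q(h+\xi)/F_Q(h)-1$. Then, for all $p\ge1$,*
$$\mathbb EY=r\gamma\alpha^2,\qquad \operatorname{Var}Y\le\frac{\alpha^2}d\big(4.4\,\gamma r+\theta r^2\big),\qquad \mathbb P\Big(Y<-\frac1{2p}\Big)\le\rho_p .$$

For $h=0$ we have $r=Y=0$, so these relations hold trivially. The second lemma is Markov's inequality for a negative power of $F_Q$.

**Lemma 5.** *Let $K=4.4+4\theta+2d\alpha^2$, let $1\le p\le d/(2K)$, and put $q=1+\alpha^2(\frac12-\frac{pK}d)$. For any number $L$ of layers and any $b>0$,*
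$$\mathbb P(1+D\le b)\le\big(b/q^{L}\big)^p+L\rho_p .$$

## 3. Heavy-tailed Residual Branches

Assumption $(A_2)$ allows $G$ to be of order $1/\alpha$ with probability of order $\alpha^8$. A layer where this happens can almost cancel the hidden state, and such a layer may occur once $L\alpha^8$ is of order one. The term $L\rho_p$ in Lemma 5 accounts for this, and it cannot be dropped.

**Proposition 6.** *For every $d\ge9$ and $\beta\in(0,1/8]$, there is a model (1), with $g$ and the laws of the parameters independent of $L$, that satisfies $(A_1)$ and $(A_2)$ with $s^2=3/2$ and $C=2$, and for which $\alpha=L^{-\beta}$ gives*
$$\limsup_{L\to\infty}\ \mathbb P(D\le4)>0 .$$
*The function $g$ is differentiable almost everywhere and the hidden states are non-atomic, as Marion et al. also require.*

Hence $(A_1)$ and $(A_2)$ guarantee $D\to\infty$ exactly when $1/8<\beta<1/2$. For $d\ge64$, the example also refutes Proposition 2(i) with side condition (3). Indeed, for fixed $\delta$ and large $L$, both (2) and (3) hold while the lower bound tends to infinity. The faulty step in the published proof is in the tail estimate leading to its bound $(E_5)$. There Jensen's inequality is applied to $x\mapsto e^{-c/x}$, which is not concave.

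## Appendix A. Proofs

We begin with the only use of $(A_1)$. Fix $h\neq0$, write $G=G(h)$, and let $v$ be the unit vector in the direction of $g(h,w)$ (any fixed unit vector if $g(h,w)=0$). Then
$$\xi=\alpha Vg(h,w)=\frac{\alpha G\|h\|}{\sqrt d}\,\zeta,\qquad \zeta=\sqrt d\,Vv . \tag{5}$$
Given $w$, the coordinates of $\zeta$ are independent. For a unit vector $u$, the variable $X=\langle u,\zeta\rangle$ is a combination of the entries of $\sqrt dV$ whose squared coefficients sum to one. So, given $w$, it is centered, has variance one, and is $s^2$ sub-Gaussian. Taking $\lambda=\sqrt n/s$ in $|x|^n\le(n/(e\lambda))^n(e^{\lambda x}+e^{-\lambda x})$ gives the standard bound
$$\mathbb E(|X|^n\mid w)\le c_n:=2(ns^2/e)^{n/2},\qquad c_4\le4.5\,s^4 . \tag{6}$$
By Markov's inequality, for every $n>0$,
$$\rho_p\le c_n\Big(\frac{32p^2\alpha^2}d\Big)^{n/2}\sup_h\mathbb E\,G(h)^n . \tag{7}$$
If $G\le1$, the tail bound $\mathbb P(X<-x\mid w)\le e^{-x^2/(2s^2)}$ gives
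$$\rho_1\le\exp\Big(-\frac d{64\alpha^2s^2}\Big). \tag{8}$$

### A.1 Proof of Lemma 4

Write $F=F_Q(h)$ and $x=(h-h_0)+(Q-1)h$. By Cauchy–Schwarz, $\|x\|^2\le QF$, so $\kappa=\|x\|\|h\|/F$ satisfies $\kappa^2\le r\le2$. Expanding the squares and using (5), with $u$ the direction of $x$,
$$Y=\frac{2\langle x,\xi\rangle+Q\|\xi\|^2}{F}=\frac{2\kappa\alpha G}{\sqrt d}\,X+r\alpha^2G^2\,\frac{\|\zeta\|^2}d .$$
The last term is non-negative. So $Y<-1/(2p)$ forces $\alpha GX/\sqrt d<-1/(\sqrt{32}\,p)$, which has probability at most $\rho_p$. Also $\mathbb E(Y\mid w)=r\alpha^2G^2$, which gives the mean.

For the variance, Cauchy–Schwarz gives $\mathbb EG^4\le\sqrt C$. Hölder's inequality and the arithmetic–geometric mean inequality give
$$\mathbb EG^4\le\gamma^{2/3}C^{1/3}\le\gamma^2+\tfrac14\sqrt C+\tfrac14\sqrt C .$$
Hence $\mathbb EG^4\le m$ and $\operatorname{Var}(G^2)\le\sqrt C/2$. Given $w$, the two terms of $Y$ have variances at most $4r\alpha^2G^2/d$ and $4.5s^4r^2\alpha^4G^4/d$, by (6). Using $(a+b)^2\le1.1a^2+11b^2$,
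$$\operatorname{Var}Y=\mathbb E\operatorname{Var}(Y\mid w)+r^2\alpha^4\operatorname{Var}(G^2)\le\frac{4.4\,r\gamma\alpha^2}d+r^2\alpha^4\Big(\frac{50ms^4}d+\frac{\sqrt C}2\Big).\qquad\blacksquare$$

### A.2 Proof of Lemma 5

Since $\gamma\in[\frac12,1]$ and $r\le2$, Lemma 4 gives $\mathbb EY^2\le(K/d)\,\mathbb EY$ and $\mathbb EY\ge r\alpha^2/2$. For $y\ge-1/(2p)$,
$$(1+y)^{-p}\le\frac1{1+py}\le1-py+2p^2y^2,$$
and the last expression is positive for every real $y$. Therefore
$$\mathbb E\Big[(1+Y)^{-p}\,\mathbf 1_{Y\ge-1/(2p)}\Big]\le1-p\Big(1-\frac{2pK}d\Big)\mathbb EY\le1-p(q-1)r\le\big(1+(q-1)r\big)^{-p}.$$
By (4), this says that
$$\mathbb E\Big[F_Q(h+\xi)^{-p}\,\mathbf 1_{Y\ge-1/(2p)}\Big]\le F_{qQ}(h)^{-p}.$$

Apply this inequality to layers $L,L-1,\dots,1$, each time conditionally on the earlier layers, with $Q=1,q,\dots,q^{L-1}$. Let $B$ be the event that $Y\ge-1/(2p)$ in all these layers. We obtain
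$$\mathbb E\big[(1+D)^{-p}\,\mathbf 1_B\big]\le F_{q^L}(h_0)^{-p}=q^{-pL}.$$
Since $\mathbb P(B^c)\le L\rho_p$, Markov's inequality concludes the proof. $\blacksquare$

### A.3 Proof of Proposition 1

By Lemma 4 and (4), $\mathbb EF_Q(h+\xi)\le F_{(1+\alpha^2)Q}(h)$. So
$$Z_k=F_{Q_k}(h_k),\qquad Q_k=(1+\alpha^2)^{L-k}, \tag{9}$$
is a supermartingale with $Z_0\le e^\tau$ and $Z_L=1+D$. This gives $\mathbb ED\le e^\tau-1$, which is at most $2\tau$ when $\tau\le1$. Apply Markov's inequality. $\blacksquare$

### A.4 Proof of Proposition 2

*The hypotheses.* The arithmetic–geometric mean inequality gives $\frac12\sqrt C+\frac12\sqrt C+16\ge4C^{1/3}$. Thus (2) implies
$$d\alpha^2\le\tfrac18,\qquad\sqrt C\,d\alpha^2\le\tfrac25,\qquad ms^4d\alpha^2\le\tfrac12 . \tag{10}$$
Hence $\theta\le\frac{25}{64}+\frac15\le0.6$ and $K\le7.05$. The other hypothesis in (ii) gives $\theta\le\sqrt C\alpha^2(100s^4+d)/2\le0.5$.

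*Statement (i).* We only have to choose $p$ in Lemma 5. Let $t=\sqrt{11\tau/(d\delta)}$ and $\ell=\ln(1.1/\delta)$. The claim is trivial unless $t\le3\tau/8$, which we assume. This is equivalent to $dt\ge88/(3\delta)=\frac{80}3e^\ell$. Since $e^\ell\ge e\ell$ and $e^\ell\ge e^2\ell^2/4$,
$$dt\ge64\,\ell\qquad\text{and}\qquad dt\ge48\,\ell^2 . \tag{11}$$
Take $p=\max(1,\ell/t)$. Then $p\le d/64$, so $q\ge1+0.38\alpha^2\ge e^{3\alpha^2/8}$, because $\alpha^2\le1/512$. Lemma 5 yields
$$\mathbb P\big(1+D\le e^{3\tau/8-t}\big)\le e^{-pt}+L\rho_p\le\frac{10\,\delta}{11}+L\rho_p .$$
It remains to check that $L\rho_p\le\delta/11$. By (7) with $n=4$, the bound $\mathbb EG^4\le m$, and (10),
$$L\rho_p\le\frac{48^2p^4\tau}{d^3}=\frac\delta{11}\Big(\frac{48p^2t}d\Big)^2 .$$
If $p=\ell/t$, the last bracket is at most $1$ by (11). If $p=1$ and $\tau\le d/18$, it is at most $18\tau/d\le1$. In the remaining case, $p=1$ and $L\rho_1\le\delta/11$ by assumption.

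*Statement (ii).* We use only $\theta\le0.6$. Let $\bar q=1+\alpha^2(1+3/d)$. By Lemma 4,
$$\mathbb E(1+Y)^2\le(1+r\alpha^2)^2+6r\alpha^2/d\le\big(1+(\bar q-1)r\big)^2 .$$
By (4), this says that $\mathbb EF_Q(h+\xi)^2\le F_{\bar qQ}(h)^2$. Iterating gives the first bound below. Dividing it by $Q^2$ and letting $Q\to\infty$ gives the second:
$$\mathbb EF_Q(h_k)^2\le Q^2\bar q^{\,2k},\qquad\mathbb E\|h_k\|^4\le\bar q^{\,2k}. \tag{12}$$

The supermartingale (9) satisfies $1+D\le e^\tau+S$, where $S=\sum_{k<L}\big(Z_{k+1}-\mathbb E(Z_{k+1}\mid h_k)\big)$ is a sum of martingale differences. With $Q=Q_{k+1}$, Lemma 4 gives
$$\operatorname{Var}(Z_{k+1}\mid h_k)\le\frac{\alpha^2}d\Big(4.4\,F_Q(h_k)\,Q\|h_k\|^2+0.6\,Q^2\|h_k\|^4\Big).$$
By (12) and Cauchy–Schwarz, the right-hand side has expectation at most $5\alpha^2\bar q^{\,2L}/d$. Setting $\eta=\sqrt{5\tau/d}$, we get $\mathbb ES^2\le\eta^2e^{2\tau+1.2\eta^2}$.

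Now let $t=\eta/\sqrt\delta$. If $\eta\le0.8$, then $1.2\eta^2\le t$, and Chebyshev's inequality gives
$$\mathbb P\big(1+D\ge e^{\tau+t}\big)\le\frac{\eta^2e^t}{(e^t-1)^2}=\frac{\eta^2}{4\sinh^2(t/2)}\le\frac{\eta^2}{t^2}=\delta .$$
If $\eta>0.8$, Proposition 1 and Markov's inequality bound the same probability by $e^{-t}\le4/(et)^2\le\eta^2/t^2=\delta$. $\blacksquare$

### A.5 Proof of Corollary 3

Statement (i) follows from Proposition 1, since $\tau\to0$.

For (ii), note that $K\to4.4<d/2$. So Lemma 5 applies with $p=1$ for large $L$, and $q\ge1+c\alpha^2$ for some constant $c>0$. Then $q^L\to\infty$, while $L\rho_1=O(L^{1-n\beta})\to0$ by (7). Thus $\mathbb P(1+D\le b)\to0$ for every $b$.

Assumption $(A_2)$ allows $n=8$. In the three examples, $G\le1$ or $G\le\|Wh\|/\|h\|$. For $n\geq 2$, the $n$-th moment of the latter ratio is bounded uniformly in $h$, by convexity of $x\mapsto x^{n/2}$ and (6) applied to the rows of $W$. So every $n$ is allowed. For the claim on the maximum, run the same argument with $n=8$ on the first $\min(L,\lfloor\alpha^{-3}\rfloor)$ layers.

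In (iii), the condition on $L$ is (2), and $\tau=1\le d/18$. Apply both parts of Proposition 2 with $\delta/2$. $\blacksquare$

### A.6 Proof of Proposition 6

This counterexample is not used in the preceding proofs.

*Construction.* Take $h_0$ uniform on the unit sphere and $w$ uniform on $[0,1]$. Let the entries of $\sqrt dV$ be uniform on $\{0,\pm\sqrt{3/2}\}$, so that $(A_1)$ holds with $s^2=3/2$. With $\nu=\sqrt{3/(2d)}$, we have $\mathbb P(V=-\nu I)=3^{-d^2}$.

Let $L_0=2$. For $j\ge1$, let $L_j=\lceil L_{j-1}^{1/\beta}\rceil$, $a_j=L_j^\beta/\nu\ge2$, and $\mathcal S_j=\{h: e^{L_{j-1}}\le\|h\|<e^{L_j}\}$. Define
$$g(h,w)=\begin{cases}a_j(1-we^{-L_j})\,h&\text{if }h\in\mathcal S_j\text{ and }w\le a_j^{-8}\text{ for some }j,\\[2pt] \frac{8+w}{10}\,h&\text{otherwise.}\end{cases}$$
Then $0.64(1-2^{-8})\le\mathbb EG^2\le0.81+2^{-6}$ and $\mathbb EG^8\le2$, so $(A_2)$ holds. Clearly $g$ is differentiable almost everywhere.

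Each layer multiplies the state by one of countably many matrices $I+\alpha\lambda(w)V$, where $\lambda$ is affine and non-constant. These matrices are almost surely all invertible. Given the weights, each value of $h_k$ therefore comes from at most countably many values of $h_0$, so $h_k$ is non-atomic.

*One layer can prevent explosion.* Let $L=L_j$, so that $\alpha a_j\nu=1$, and consider
$$E_k=\{h_k\in\mathcal S_j\}\cap\{w_{k+1}\le a_j^{-8},\ V_{k+1}=-\nu I\}.$$
On $E_k$ we have $h_{k+1}=w_{k+1}e^{-L}h_k$. By (5), every other layer multiplies the conditional mean of the squared norm by at most $1+\alpha^2\le e$. Hence $\mathbb E(\|h_L\|^2\mathbf 1_{E_k})\le e^{-L}$. Since $\|h_L\|\le1$ implies $D\le4$,
$$\mathbb P(D\le4)\ge\mathbb P\Big(\bigcup_{k<L}E_k\Big)-Le^{-L}. \tag{13}$$

*Such a layer occurs with probability bounded below.* The second event in the definition of $E_k$ is independent of the past and has probability $\pi=c\alpha^8$, where $c=3^{-d^2}\nu^8<1$. Let $N=\lfloor\varepsilon\alpha^{-8}\rfloor$. By (7) with $n=8$, we can fix $\varepsilon\in(0,1/2]$, independently of $j$, so that $2N\rho_1\le1/4$. Since $\beta\le1/8$, we have $2N\le L$.

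For large $j$ and $N\le k<2N$, apply Lemma 5 with $p=1$ to the first $k$ layers, and Markov's inequality to $\|h_k\|^2$. This gives
$$\mathbb P\big(\|h_k\|<e^{L_{j-1}}\big)\le5e^{2L_{j-1}}q^{-N}+\tfrac14,\qquad\mathbb P\big(\|h_k\|\ge e^{L}\big)\le e^{-L}.$$
Here $L_{j-1}\le\alpha^{-1}$, while $N\ln q$ is of order $\alpha^{-6}$. Thus, for large $j$, $\mathbb P(h_k\in\mathcal S_j)\ge1/2$ and $\mathbb P(E_k)\ge\pi/2$. Also $\mathbb P(E_k\cap E_l)\le\pi^2$ for $k\ne l$. By Bonferroni's inequality,
$$\mathbb P\Big(\bigcup_{N\le k<2N}E_k\Big)\ge\frac{N\pi-(N\pi)^2}2\ \xrightarrow[j\to\infty]{}\ \frac{c\varepsilon(1-c\varepsilon)}2>0 .$$
Together with (13), this proves the proposition. $\blacksquare$

## References

D. Arpit, V. Campos, and Y. Bengio. How to initialize your network? Robust initialization for WeightNorm & ResNets. *NeurIPS*, 2019.

F. Benning, I. Nourdin, and G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.

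D. Denisov, D. Korshunov, and V. Wachtel. Tail behaviour of stationary distribution for Markov chains with asymptotically zero drift. arXiv:1208.3066, 2012.

B. Hanin and D. Rolnick. How to start training: The effect of initialization and architecture. *NeurIPS*, 2018.

S. Hayou. On the infinite-depth limit of finite-width neural networks. *Transactions on Machine Learning Research*, 2023. arXiv:2210.00688.

K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.

P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. *Journal of Machine Learning Research*, 26(56):1–48, 2025. arXiv:2206.06929.

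Y. Peres, S. Popov, and P. Sousi. Self-interacting random walks. arXiv:1203.3459, 2012.

H. Zhang, D. Yu, M. Yi, W. Chen, and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. *Machine Learning*, 2022. arXiv:1903.07120.
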